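# Lyapunov stability on two frictional contacts for every mass distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A body in static equilibrium on two frictional contacts can be driven away by an arbitrarily small disturbance, through a growing sequence of impacts known as reverse chatter. Existing tests for this instability require the inertia of the body. This paper asks which equilibria are stable whatever the inertia is. Two exact answers are given for planar systems with inelastic impacts and friction below its limit, in the zero-order approximation of the dynamics. First, consider a constant load that resists tipping about either contact, and all mass matrices for which it accelerates both contact points toward their supports. The equilibrium is finite-time Lyapunov stable for all of them if and only if it remains an equilibrium when either contact is made frictionless. Second, consider a heavy rigid body standing on a slope, with a fixed plumb line between its feet. It is stable for every height of the center of mass and every moment of inertia if and only if the friction coefficient of the uphill foot is at least the tangent of the slope angle. Both stability results cover non-persistent equilibria and systems with Painlevé paradoxes.

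## 1 Introduction

Postures and fixtures with unilateral contacts are usually designed by statics. The designer needs the contact geometry, the friction coefficients and the load, but not the distribution of mass. Lyapunov stability, in contrast, is a property of the motion that follows a disturbance. This motion involves impacts and slip, and it does depend on inertia.

Two mechanisms can make a frictional equilibrium unstable. An equilibrium is *ambiguous* if the contact laws also allow an accelerating motion from rest. The strong stability criterion of Pang and Trinkle [10] excludes this case, and Or and Rimon [8] showed that it implies instability. The second mechanism is *reverse chatter* [7], which Várkonyi, Gontier and Burdick [14] found for a planar body on a slope. That work also gave a conservative stability condition, based on the energy and a second auxiliary function. Energy methods for whole sets of equilibria appear in [4].

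For two contacts and inelastic impacts, Várkonyi and Or [13] reduced the zero-order dynamics (ZOD) to a scalar Poincaré map and a growth map. These maps decide stability in almost all cases that are free of Painlevé paradoxes [2] and *persistent*, meaning that two-contact slip cannot lead to separation. Or and Várkonyi [9] weakened the persistence assumption and confirmed the theory by experiment. Sums-of-squares programming gives numerical certificates of stability [11, 12].

These tests take the inertia as an input, and the maps or certificates have to be recomputed when it changes. They leave open when the static data alone guarantee stability. A classical antecedent of this question is Drucker's observation [3] that an assembly which stands without friction also stands with it.

The goal of this paper is to answer the question for the model of [13]. Theorem 1 treats general contact geometry, under a load that resists tipping and presses both feet toward their supports. It shows that the exact condition is to remove friction from *one contact at a time*. Theorem 2 treats a heavy body standing on a slope, where the load and the inertia are linked through the center of mass. There, given equilibrium, only the friction of the uphill foot matters. In particular, reverse chatter cannot occur on a uniformly rough slope with friction to spare. Neither stability proof assumes persistence, uniqueness of solutions or absence of Painlevé paradoxes. As in [12, 14], the proofs allow the energy to increase temporarily.

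The paper is organized as follows. Section 2 states the problem, and Section 3 reduces stability to a bound on slip. Sections 4 and 5 present the two criteria and prove their sufficiency. Section 6 proves their necessity by constructing reverse chatter. Section 7 discusses limitations, and the Appendix contains the proofs of the lemmas.

## 2 Problem statement

### 2.1 Coordinates, friction and load

A planar body touches fixed supports at two points, called feet. Throughout, $\{i,j\}=\{1,2\}$. Support $i$ has unit normal $\mathbf n_i$, unit tangent $\mathbf t_i$ and friction coefficient $\mu_i>0$. Let $\boldsymbol\ell$ be a unit vector along the line through the feet. As in [9], we assume $\boldsymbol\ell\cdot\mathbf t_i\ne0$.

To first order, both feet have the same displacement $\xi$ along $\boldsymbol\ell$. We use the coordinates $q=(z_1,z_2,\xi)$, where $z_i\ge0$ are the gaps. Write
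$$v=\dot q=(v_1,v_2,u),\qquad p=Mv,\qquad W=M^{-1},\qquad |v|^2=v\cdot Mv .$$
The mass matrix $M$ is symmetric and positive definite. Besides free rigid bodies, this covers links of mechanisms with three degrees of freedom.

A force $\lambda_i\mathbf n_i+\tau_i\boldsymbol\ell$ at foot $i$ has generalized force $\lambda_ie_i+\tau_ie_3$, where $e_1,e_2,e_3$ are the coordinate vectors. Its friction cone is
$$\lambda_i+\kappa_i\tau_i\ge0,\qquad \lambda_i-\bar\kappa_i\tau_i\ge0,\tag{1}$$
where
$$\kappa_i=\frac{|\boldsymbol\ell\cdot\mathbf t_i|}{\mu_i}+\boldsymbol\ell\cdot\mathbf n_i,\qquad \bar\kappa_i=\frac{|\boldsymbol\ell\cdot\mathbf t_i|}{\mu_i}-\boldsymbol\ell\cdot\mathbf n_i .$$
Thus $\kappa_i+\bar\kappa_i>0$, and both are positive unless the cone contains $\pm\boldsymbol\ell$. On a *slope*, where both supports lie along $\boldsymbol\ell$, both equal $1/\mu_i$.

The constant load is $g=(-w_1,-w_2,F)$. We orient $\boldsymbol\ell$ so that $F\ge0$, and call slip with $u>0$ *forward*. We always assume
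$$w_1,w_2>0,\qquad F<w_1/\kappa_1+w_2/\kappa_2,\tag{2}$$
where a term with $\kappa_i\le0$ is read as $+\infty$. The first condition says that the load resists tipping about either foot. The second says that the body is in equilibrium with friction below its limit.

**Definition 1.** The matrix $M$ is **pressing** if $b_i:=-(Wg)_i>0$ for $i=1,2$, that is, if both feet accelerate toward their supports in free flight.

For a rigid body under gravity on upward-facing supports, every mass distribution is pressing. Some restriction of this kind is unavoidable. Indeed, if $F>0$, there is an $M$ with $Wg=(\delta,\delta,1)$ for small $\delta>0$, and then the body flies away from rest.

### 2.2 Solutions and stability

We write the ZOD and the impact law of [13] in Moreau's form [5]. A *solution* on $[0,T)$ has $z_i\ge0$ and a right-continuous velocity of locally bounded variation, with
$$dp=g\,dt+\sum_i(\lambda_ie_i+\tau_ie_3)\,d\nu\tag{3}$$
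for some nonnegative measure $\nu$. The following conditions hold $\nu$-almost everywhere.

- Contact $i$ is *active*, meaning $(\lambda_i,\tau_i)\ne0$, only if $z_i=v_i=0$.
- The inequalities (1) hold. The first is an equality if $u>0$, and the second is an equality if $u<0$.

Atoms of the contact force are impacts, and superscripts $\mp$ denote the values before and after an impact. This definition admits accumulating impacts, Painlevé impacts without collision, and every branch of a non-unique motion. No order of preference among impacts is imposed.

Let $\Delta$ be the largest of $\sqrt{z_i},\sqrt{|\xi|},|v_i|,|u|$. The equilibrium is *finite-time Lyapunov stable* (FTLS) [13] if for every $\varepsilon>0$ there is a $\delta>0$ with the following property. Every solution with $\Delta(0)<\delta$, for as long as it is defined, keeps $\Delta<\varepsilon$ and is at rest after time $\varepsilon$.

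Below, $C,\delta>0$ and $\varepsilon\in(0,1)$ denote constants that depend on the system but not on the solution. Their values may change from line to line.

## 3 Flights, impacts and forward slip

In this section $M$ is pressing. The relevant energy is
$$E=\tfrac12|v|^2+w_1z_1+w_2z_2 .$$
It omits the potential $-F\xi$, so it can increase during forward slip. In forward slip, contact $i$ exerts $x_if_i$, where $x_i=-\tau_i\ge0$ and $f_i=\kappa_ie_i-e_3$. Define the $2\times2$ matrix $A$ by
$$A_{li}=(Wf_i)_l=\kappa_iW_{li}-W_{l3}.$$

An impulse at contact $i$ alone satisfies
$$\Delta u=\frac{W_{i3}}{W_{ii}}\Delta v_i+S_i\tau_i,\qquad S_i=W_{33}-\frac{W_{i3}^2}{W_{ii}}>0 .\tag{4}$$
If $\tau_i\le0$, then by (1) this impulse equals
$$|\tau_i|f_i+ye_i\quad\text{with }y\ge0.\tag{5}$$

**Lemma 1.** *There is a time $t_0\le C\sqrt{E(0)}$ after which $z_1z_2=0$. Call a maximal interval after $t_0$ on which $z_j>0$ a* flight of foot $j$. *After $t_0$ the following hold.*

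*(a) While $u>0$ in a flight of foot $j$ (a* forward flight*), we have $A_{ii}>0$, the friction force is $X=b_i/A_{ii}$, and the acceleration is constant.*

*(b) If $A_{ii}>0$, $v_i^-=0$ and $u^->0$, there is no impact at contact $i$ alone.*

*(c) Inside a flight, $|u|$ grows at a bounded rate, and $u$ does not jump to or from a positive value. If foot $j$ lands with $u^->0$, then $v_j^+=0$.*

*(d) With $u_\pm=\max(\pm u,0)$,*
$$dE\le(F-X)u_+\,dt-\delta u_-\,dt-\tfrac12\sum|\Delta v|^2,\tag{6}$$
*where $X\ge\delta$ and the last term consists of atoms at the impacts. At almost every time with $z=0$ and $u>0$, we have $X=x_1+x_2$ for some $x\ge0$ with $Ax=b$.*

In particular, $\sqrt E$ grows at a bounded rate.

The momentum $p_j$ is proportional to the angular momentum about foot $i$. Define
$$H_j=\frac{p_j^2}{2M_{jj}}+w_jz_j .$$
Then $H_j\le E$, with equality if $z_i=v_i=u=0$. In a flight of foot $j$,
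$$\dot p_j=-w_j,\qquad \dot H_j=-w_j\frac{M_{j3}}{M_{jj}}\,u .\tag{7}$$

**Lemma 2.** *Consider an impact with $z=0$ and $u^->0\ge u^+$.*

*(a) If $\tilde v$ is a multiple of $e_j$ and $(p^--M\tilde v)\cdot v^+\le0$, then $|v^+|\le|\tilde v|$.*

*(b) If $v_i^-=0$, and either $W_{i3}\ge0$ or $v_i^+=0$, then $E^+\le H_j^-$.*

*If also $v_j^+=0$, both bounds improve by a factor $1-\varepsilon$.*

The next lemma shows that it suffices to bound the distance slipped forward.

**Lemma 3.** *Suppose that $\int_s^Tu_+\,dt\le CE(s)$ for all solutions and all $s\ge t_0$. Then*
$$E\le CE(0),\qquad \int_0^T|u|\,dt\le CE(0),\qquad E(t)=0\ \text{ for }t\ge C\sqrt{E(0)} .$$
*Hence the equilibrium is FTLS.*

By (6), the hypothesis holds when $F=0$. We therefore assume $F>0$ from now on.

An *excursion* is a maximal open interval $(s,t)\subset(t_0,T)$ on which $u$ and its left limits are positive. It is *complete* if $t_0<s$ and $t<T$. Its entry and exit energies are
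$$E_{\rm in}=\begin{cases}E(s^-)&\text{if }u(s)>0,\\E(s)&\text{if }u(s)=0,\end{cases}\qquad E_{\rm out}=\begin{cases}E(t)&\text{if }u(t^-)>0,\\E(t^-)&\text{if }u(t^-)=0.\end{cases}$$
We will verify three conditions.

- **(H1)** Every forward flight of foot $j$ has $\dot v_j<0$ or $\dot u<0$.
- **(H2)** Every subinterval $(s',t')$ of an excursion has $t'-s'\le C\sqrt{E(s')}$.
- **(H3)** Every complete excursion has $E_{\rm out}\le(1-\varepsilon)E_{\rm in}$.

By (H1), a forward flight lasts at most $C\sqrt E$, where $E$ is its initial energy. The same bound holds for a bounded number of consecutive forward flights.

**Lemma 4.** *Under (H1) and (H2), a complete excursion $(s,t)$ is of one of two types.*

*I. It starts with an impact, $z(s)=0$, $u(s)>0$, and $E(s)\le(1-\varepsilon)E_{\rm in}$.*

*II. It starts from $z_i=v_i=u=0$ with a forward flight of foot $j$, in which $\dot u>0>\dot v_j$. This foot lands at a time $r\le t$ with speed $y\ge|v_j(s)|$. Moreover, $E(r^-)\le Cy^2$ and $E(r)\le(1-\varepsilon)E(r^-)$.*

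*If (H3) also holds, the equilibrium is FTLS.*

## 4 Stability for all pressing mass matrices

If contact $j$ is made frictionless, contact $i$ must carry $(\lambda_i,\tau_i)=(w_i,-F)$. Hence the body remains in equilibrium when either contact is made frictionless if and only if
$$\kappa_1F\le w_1\qquad\text{and}\qquad\kappa_2F\le w_2 .\tag{8}$$

**Theorem 1.** *Assume (2). Under the ZOD, the equilibrium is FTLS for every pressing mass matrix if and only if (8) holds.*

*If (8) fails, some pressing $M$ gives reverse chatter. On a slope, this $M$ can be that of a free rigid body. If neither friction cone contains $\pm\boldsymbol\ell$, it can be chosen so that the equilibrium is unambiguous, persistent and free of Painlevé paradoxes.*

The proof of sufficiency depends on how the inertia couples the contacts. In two cases a Lyapunov function exists. In the third, the energy can grow in flight, but (8) forces both angular momenta to be non-increasing while it does. That case is the subject of the following lemma.

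**Lemma 5.** *Assume (8), and let $M$ be pressing.*

*(a) Condition (H1) holds, and $X\ge F+\delta$ at almost every time with $z=0$ and $u>0$.*

*(b) If $W_{12}\le0\le W_{13}$, then (H2) and (H3) hold.*

**Proof of Theorem 1 (sufficiency).**

*Case 1: $W_{12}>0$.* In a forward flight of foot $j$,
$$(X-F)A_{ii}=b_i-FA_{ii}=(w_i-\kappa_iF)W_{ii}+w_jW_{12}>0 .$$
With Lemma 5(a) and (6), this gives $dE\le-\delta u_+dt$. Lemma 3 applies.

*Case 2: $W_{13}<0$ and $W_{23}<0$.* Let $\gamma=(Wg)_3$. Then $\gamma>FW_{33}$, and
$$\gamma-F(W_{33}-\kappa_iW_{i3})=-(w_i-\kappa_iF)W_{i3}-w_jW_{j3}>0 .$$
We can therefore choose $\theta$ with
$$\theta\gamma>F,\qquad \theta W_{33}\le1,\qquad \theta(W_{33}-\kappa_iW_{i3})\le1\quad(i=1,2).$$
The function $V=E-\theta u_+^2/2$ lies between $0$ and $E$. It is convex and continuously differentiable in $p$, so its jumps are bounded above using its gradient at $p^+$. By (3), $dV\le0$ where $u\le0$. Where $u>0$,
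$$dV\le(F-\theta\gamma)u\,dt-u\sum_i\big[1-\theta(W_{33}-\kappa_iW_{i3})\big]x_i\,d\nu\le-\delta u\,dt .$$
Lemma 3 applies again.

*Case 3.* Otherwise, after relabeling the feet, $W_{12}\le0\le W_{13}$. Lemmas 5 and 4 give FTLS. ∎

**Example 1 – a safe strip.** Consider a heavy body on two upward-facing supports. With the orientation of $\boldsymbol\ell$ held fixed, $w_1,w_2,F$ are affine functions of the horizontal position of the center of mass. The inequalities $w_i>0$, $w_i\ge\kappa_iF$ and $w_i\ge-\bar\kappa_iF$ therefore define a vertical strip, possibly empty. Every center of mass in this strip gives a stable posture, at every height and for every moment of inertia.

## 5 A heavy body on a slope

Under gravity the center of mass lies on the line of action of the load. This restricts the mass matrices, and a weaker condition than (8) suffices.

Let the slope angle be $\alpha$, and let foot 1 be the uphill foot. Take as units the mass, the distance between the feet and the normal component of gravity. The center of mass lies at distance $d$ downhill of foot 1 and at height $h$ above the slope. The radius of gyration is $\rho$. With $\omega=v_2-v_1$ and $D=1-d$,
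$$|v|^2=(u-h\omega)^2+(v_1+d\omega)^2+\rho^2\omega^2,\tag{9}$$
$$F=\tan\alpha,\qquad w_2=d+Fh=1-w_1,\qquad D=w_1+Fh .$$
Thus
$$M_{11}=\rho^2+h^2+D^2,\quad M_{22}=\rho^2+h^2+d^2,\quad M_{12}=dD-\rho^2-h^2,$$
and $M_{13}=-M_{23}=h$, $M_{33}=1$. With $d_1=d$ and $d_2=-D$,
$$W_{li}=1+\frac{d_ld_i}{\rho^2}\quad(l=1,2),\qquad W_{i3}=-\frac{d_ih}{\rho^2},\qquad b_i=1 .$$
Fixing the plumb line through the center of mass fixes $w_1$ and $w_2$. Condition (2) says that this line passes strictly between the feet and that $\tan\alpha<\mu_1w_1+\mu_2w_2$.

**Theorem 2.** *Fix the slope, the friction coefficients and the plumb line, subject to (2). Under the ZOD, the equilibrium is FTLS for all $h\ge0$ and all $\rho>0$ if and only if $\mu_1\ge\tan\alpha$. If $\mu_1<\tan\alpha$, some $h,\rho>0$ give reverse chatter at an unambiguous, persistent equilibrium free of Painlevé paradoxes.*

The idea is to compare the body with one whose downhill friction coefficient is reduced to the value $m$ at which equilibrium is marginal. That body has a conserved momentum $P$ in forward slip. We use $P$ to correct the energy.

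**Proof (sufficiency).**

*Step 1: the momentum $P$.* Put
$$\sigma=\frac{\mu_1-F}{w_2}\ge0,\qquad m=F-\sigma w_1,\qquad k=\frac1{1+\sigma h},\qquad P=k(p_3+\mu_1p_1+mp_2).$$
Then $\mu_1w_1+mw_2=F$, and $m<\mu_2$ by (2). In forward slip $\lambda_2\ge0$, and (3) gives
$$dP=-k(\mu_2-m)\lambda_2\,d\nu\le0 .\tag{10}$$
Define
$$c_1=h+k\sigma\rho^2-Fd,\quad c_2=c_1+F>h,\quad I_1=k\rho^2+dw_2,\quad I_2=k\rho^2+Dw_1>0 .$$
Direct substitution gives
$$\begin{aligned}P&=u+c_2v_1-c_1v_2,\\ p_1&=I_2v_1-(I_2-w_1)v_2+hP,\\ p_2&=I_1v_2-(I_1-w_2)v_1-hP,\end{aligned}\tag{11}$$
together with
$$M_{22}=I_1+hc_1,\qquad M_{11}=I_2+hc_2,\qquad I_2-w_1=I_1-w_2+Fh .\tag{12}$$

*Step 2: (H1) and (H2).* In a forward flight of foot 2, $A_{11}=I_1/(k\mu_1\rho^2)$, so $I_1>0$. Also $P$ is constant, so
$$\dot v_2=-w_2/I_1<0,\qquad \dot u=c_1\dot v_2 .$$
In a forward flight of foot 1, $M_{11}\dot v_1+h\dot u=-w_1$. This proves (H1).

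For small $\eta>0$, (10) gives $d(P+\eta p_2)\le-\eta w_2\,dt$ in forward slip. By (11), $P+\eta p_2>0$ whenever $z=0$, $v_2=0$ and $u>0$. So in a subinterval $(s',t')$ of an excursion, all such times lie within $C\sqrt{E(s')}$ of $s'$. Every landing of foot 2 is such a time, so at most two flights follow the last of them. This proves (H2).

*Step 3: the corrected energy.* Let
$$K=\frac{(p_1-hP)^2}{I_2}+\frac{hP^2}{c_2}+2w_1z_1 .$$
This function is convex in $p$, and minimizing over $P$ shows that $K\ge2H_1$. When $z_2=v_2=0$,
$$K=I_2v_1^2+2w_1z_1+\frac{hP^2}{c_2}=2E-\Big(1-\frac h{c_2}\Big)u^2\le2E .\tag{13}$$
At such states $\partial K/\partial p_1=2v_1$ and $\partial K/\partial P=2hu/c_2$. By convexity, (3) and (10),
$$dK\le0\quad\text{on the set of times in an excursion at which }z_2=v_2=0 .\tag{14}$$
This set includes the landing times of foot 2.

The other times in an excursion belong to flights of foot 2, counted with their take-off times. Suppose such a flight begins at a time $r_1$ inside the excursion. Since $\dot v_2<0$, it begins with $v_2=y'>0$, through an impact at contact 1 alone. By Lemma 1(b), $v_1(r_1^-)=-y<0$, and hence $v_2(r_1^-)=0$. The impact conserves $p_2$ and $P$, so
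$$I_1y'=(I_1-w_2)y .$$
It follows that $y'<y$, $I_1>w_2$, and $I_2>w_1$ by (12). The flight can end in two ways.

If foot 2 lands at a time $r_2$ in forward slip, its speed is again $y'$. By (11),
$$K(r_2^-)=\frac{(I_2-w_1)^2}{I_2}\,y'^2+\frac{hP^2}{c_2}\le K(r_1^-)-w_1y^2 .\tag{15}$$

If instead $u$ falls to zero, then $c_1>0$. At that instant $P=-c_1v_2$ and $|v_2|\le y$. Since $I_1v_2^2+2w_2z_2$ is constant in the flight,
$$2E_{\rm out}=I_1y'^2+hc_1v_2^2\le(I_1-w_2)y^2+\frac{hP^2}{c_2}+Fh\,y^2=K(r_1^-)-w_1y^2 .\tag{16}$$
Here we used $hc_1v_2^2-hP^2/c_2=Fh\,(c_1/c_2)\,v_2^2$ and (12).

*Step 4: the exit.* Let $(s,t)$ be a complete excursion that does not end by $u$ falling to zero in a flight of foot 2. We claim that
$$2E_{\rm out}\le K(t^-).\tag{17}$$
If $u(t^-)=0$, this follows from (13). Otherwise there is an impact at $t$, and $z(t)=0$.

If $v_2^-=0$, then Lemma 2(b) gives $E_{\rm out}\le H_1^-$, because $W_{23}\ge0$.

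If $v_2^-<0$, then $v_1^-=0$ and $v_2^+=0$. Suppose $u^+<0$. Then $\tau_1,\tau_2\ge0$, so $u^++hv_1^+=p_3^+\ge p_3^->0$. Thus $v_1^+>0$, contact 2 acts alone, and (4) gives $\Delta u\ge0$, a contradiction. Hence $u^+=0$. Now either $v^+=0$, or $p_1$ is conserved and $E_{\rm out}=H_1^-$. This proves (17).

Summing (14) and (15), and using (16) or (17) at the end, we obtain
$$2E_{\rm out}\le K(r)\quad\text{for every }r\in[s,t)\text{ with }z_2(r)=v_2(r)=0 .\tag{18}$$
Likewise, $2E_{\rm out}\le K(r_1^-)-w_1y^2$ for every take-off of foot 2 at a time $r_1\in(s,t)$.

*Step 5: the entry.* We verify (H3) for the types in Lemma 4.

*Type I.* If $v_2(s)=0$, then (18) and (13) give $E_{\rm out}\le E(s)$. If $v_2(s)>0$, an impulse along $f_1$ has increased $u$. Hence $W_{13}>0$, so $d<0$. In the ensuing flight $X=\mu_1k\rho^2/I_1>F$, so $E$ decreases. Either the excursion ends with this flight, or (18) applies at its landing. Again $E_{\rm out}\le E(s)$.

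*Type II with $j=1$.* Here $K(r^-)\le K(s)=2E(s)$ and $K(r^-)\le Cy^2$. There are three possibilities.

- If $r=t$, Lemma 2(b) gives $2E_{\rm out}\le(1-\varepsilon)K(r^-)$.
- If $r<t$ and $v_2(r)=0$, then $0<P(r)\le P(r^-)$, so $K(r)\le K(r^-)-I_2y^2$ and (18) applies.
- If $r<t$ and $v_2(r)>0$, then $2E_{\rm out}\le K(r^-)-w_1y^2$.

Each of them gives (H3).

*Type II with $j=2$.* Here $c_1<0$, so $|c_1|\le Fd$. Also $c_2\ge FD$ and $|P|=|c_1v_2(s)|\le|c_1|y$. The initial energy satisfies
$$2E(s)=I_1y^2+hc_1v_2(s)^2\ge M_{22}y^2 .$$
Since $I_2-w_1=k\rho^2-dw_1$, we have
$$\frac{(I_2-w_1)^2}{I_2}<k\rho^2+\frac{d^2w_1}{D},\qquad \frac{hc_1^2}{c_2}\le\frac{d^2Fh}{D}.$$
The right-hand sides add up to $k\rho^2+d^2\le M_{22}$. Hence $K(r^-)\le2(1-\varepsilon)E(s)$, and (14), (17) and (18) give (H3).

Lemma 4 completes the proof. ∎

For a body with $h\le0$, exchanging the labels in (9) shows that the downhill foot plays the decisive role instead.

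**Example 2 – exchanging the foot pads.** Configuration D in the experiments of [9] has $\alpha=25^\circ$ and $w_1\approx0.44$. Its friction coefficients are $0.315$ uphill and $1$ downhill, and it is unstable by reverse chatter. Exchanging the pads lowers $\mu_1w_1+\mu_2w_2$ from $0.70$ to $0.62$, closer to the static limit $\tan\alpha\approx0.47$. Nevertheless, Theorem 2 shows that the exchanged posture is stable in the model, for every $h\ge0$ and $\rho>0$ with the same plumb line.

**Example 3 – a uniformly rough slope.** Let $\mu_1=\mu_2=\mu$, $w_1=w_2=1/2$ and $\mu/2<F<\mu$. If the load is the weight of the body, the equilibrium is always stable by Theorem 2. If the same load is applied by other means, Theorem 1 gives a rigid body that undergoes reverse chatter.

## 6 Reverse chatter when the criteria fail

We now prove the remaining assertions of both theorems. Take the mass matrix (9) with $h=\eta\to0^+$, in one of two families.

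- **(A)** For Theorem 1, label the feet so that $\kappa_1F>w_1$. Choose $\chi\in(0,1)$ with $w_1+\chi w_2<\kappa_1F$. Put $\rho=\eta$, $d=1/(1-\chi)$ and $m_0=d^2$, and keep the given load. Here $W_{li}>0>W_{i3}$, so $M$ is pressing.
- **(B)** For Theorem 2 with $\mu_1<F$, put $\rho=1/\eta$, $d=w_2-F\eta$, $\chi=1$ and $m_0=\eta^{-2}$.

On a slope, both families consist of free rigid bodies. In both,
$$(M_{11},M_{12},M_{22})=m_0(\chi^2,-\chi,1)+O(m_0\eta^2).$$

Put $N=w_1+\chi w_2$ and $\gamma_1=F-N/\kappa_1>0$. If $\kappa_2>0$, put $\gamma_2=N/(\chi\kappa_2)-F$. By (2),
$$\chi w_2\gamma_2-w_1\gamma_1=N\Big(\frac{w_1}{\kappa_1}+\frac{w_2}{\kappa_2}-F\Big)>0 .$$
Hence $\gamma_2>0$, and $\vartheta=w_1\gamma_1/(\chi w_2\gamma_2)$ lies in $(0,1)$. If $\kappa_2\le0$, put $\vartheta=0$.

An impulse $(\lambda,\tau)$ at foot $i$ produces
$$\Delta\omega=\frac{\eta\tau-d_i\lambda}{\rho^2},\qquad \Delta u=\tau+\eta\Delta\omega,\qquad \Delta v_l=\lambda-d_l\Delta\omega .\tag{19}$$
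In flights of foot 2 and of foot 1 respectively,
$$M_{22}\dot v_2=-w_2+\eta\dot u,\qquad M_{11}\dot v_1=-w_1-\eta\dot u .\tag{20}$$
When $\dot u$ is bounded, the standing foot carries $\lambda_1=N+O(\eta)$ or $\lambda_2=N/\chi+O(\eta)$, and $\dot u=F+\tau+O(\eta)$. We follow one cycle, starting from $z=0$ and $v^-=(-1,0,0)$.

*1. Impact at foot 1.* By (19), there are three possibilities.

- In (A) with $\bar\kappa_1>0$, the impact slips backward, with $0<\lambda=O(\eta^2)$ and $u^+=-\eta/d+O(\eta^2)$.
- In (A) with $\bar\kappa_1\le0$, it sticks, with $\lambda\sim2\eta^2/d^2$ and $\tau\sim\eta/d$.
- In (B), it sticks, with $\lambda=1+O(\eta^2)$ and $\tau=O(\eta^3)$.

Each impulse satisfies (1), and in each case $v_2^+=\chi+O(\eta^2)$.

*2. Flight of foot 2.* Any backward slip stops within time $O(\eta)$. Foot 1 then slips forward with $\dot u=\gamma_1+O(\eta)$. By (20), the initial phase changes the landing speed only by $O(\eta^2)$. Foot 2 therefore lands with speed $\chi+O(\eta^2)$ and slip velocity
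$$U=\frac{2\chi m_0\gamma_1}{w_2}\,(1+O(\eta)).$$

*3. Impact at foot 2.* Suppose first that $\kappa_2>0$. By (19), the impact slips forward, with $v_1^+=1+O(\eta^2)$ and $u^+=U(1+O(\eta))$.

*4. Flight of foot 1.* Foot 2 decelerates at the rate $\gamma_2+O(\eta)$. It stops after a time $t_*\sim U/\gamma_2$, which is asymptotic to $\vartheta$ times the flight time $2\chi^2m_0/w_1$. Foot 1 is then at height $z_*=t_*(1-\vartheta+O(\eta))$. Foot 2 sticks for the rest of the flight, since $(\lambda_2,\tau_2)\to(N/\chi,-F)$ lies inside its cone. By (20), the quantity $M_{11}v_1^2/2+w_1z_1$ increases during the flight by
$$\eta|\dot u|z_*=\eta U(1-\vartheta+O(\eta)).$$

The case $\kappa_2\le0$ occurs only in (A), and it gives the same gain with $\vartheta=0$.

- If $\kappa_2=0$, step 3 is unchanged. The slip then stops within time $O(\eta)$, with $\dot v_1$ bounded, and (20) gives the gain.
- If $\kappa_2<0$, the impact sticks, with $\tau=-U+O(\eta)$ and $\lambda=O(\eta)$, which satisfies (1). Conservation of $p_1$ gives $v_1^+=1+\eta U/M_{11}+O(\eta^2)$.

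In every case the body returns to $z=0$ with $v^-=(-G,0,0)$, where
$$G^2=1+\frac{4\gamma_1(1-\vartheta)}{\chi w_2}\,\eta+O(\eta^2).$$
Thus $G>1$ for small $\eta$. The ZOD is invariant under $q(t)\mapsto c^2q(t/c)$. As in [13, Theorem 2], the cycle therefore repeats with geometrically growing amplitude from arbitrarily small initial states.

Finally, suppose that all $\kappa_i,\bar\kappa_i$ are positive, and let $\eta$ be small. Since $W_{i3}/W_{ii}\to0$, there is no single-contact Painlevé paradox. By (20), the free foot accelerates toward its support in every single-contact mode. In two-contact slip $\lambda_i=w_i+O(\eta)>0$, and the slip decelerates by (2). So the equilibrium is unambiguous and persistent in the sense of [13], where persistence is noted to exclude the two-contact paradox as well. This completes the proofs of Theorems 1 and 2. ∎

## 7 Conclusion

We have determined when statics alone guarantees the Lyapunov stability of a planar two-contact equilibrium satisfying (2). For all pressing mass matrices, the equilibrium must survive the removal of friction from either contact. For a heavy body standing on a slope, the uphill foot must satisfy $\mu_1\ge\tan\alpha$. The proofs bound the total slip and the settling time of every solution, without computing a Poincaré map.

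The results have several limitations. They concern the ZOD, whose relation to the exact nonlinear equations is not established here (see also [12]). Impacts are perfectly inelastic. The stability statements apply to each solution on its interval of definition, and we do not prove existence from every initial state, which is a separate and delicate question for frictional contact [1, 6]. When the supports are not collinear, the destabilizing matrix in Theorem 1 need not belong to a free rigid body. Condition (8) remains sufficient for such bodies, but their exact threshold may be larger. Finding it is a natural next problem.

## Appendix – Proofs of technical details

**Proof of Lemma 1.** Consider a maximal interval on which $z_1,z_2>0$. There $\dot v_i=-b_i$, so its length is at most $C\sqrt E$, with $E$ evaluated at its left end $t'$. Suppose $t'>0$. Some foot touches its support at $t'$, and each such foot has $v_i(t')>0$. Then no contact is active, $v$ is continuous at $t'$, and $z_i<0$ just before $t'$. This is impossible, so $t'=0$.

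(a) This follows from $0=dv_i=-b_i\,dt+A_{ii}x_i\,d\nu$.

(b) Such an impact has $\Delta v_i=0$. If $\tau_i>0$, then (4) gives $u^+>0$, which requires $\tau_i\le0$. If $\tau_i\le0$, then (5) gives $\Delta v_i>0$. Both are contradictions.

(c) In a flight, $du=c\,dt+S_i\tau_i\,d\nu$ for a constant $c$, and $\tau_iu\le0$. Hence $d(u^2/2)\le u\,du\le|c||u|\,dt$, which bounds the growth of $|u|$. A jump to a positive value has $\tau_i\le0$, so it starts from a positive value. A jump from a positive value is excluded by (a) and (b). A landing with $u^->0$ and $v_j^+>0$ would be an impact at contact $i$ alone, and it is excluded in the same way.

(d) The energy balance for (3) is
$$dE=Fu\,dt+(\tau_1+\tau_2)u\,d\nu-\tfrac12\sum|\Delta v|^2 .$$
The singular part of the friction term is nonpositive. Almost everywhere on $\{z=0\}$, both $v_i$ and $\dot v_i$ vanish. So where also $u>0$, the Lebesgue densities of friction satisfy $Ax=b$. Since $b>0$, this and (a) give $X\ge\delta$. The same argument applies to backward slip. ∎

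**Proof of Lemma 2.** (a) The impulse satisfies $(p^+-p^-)\cdot v^+=(\tau_1+\tau_2)u^+\le0$. Hence $|v^+|^2\le\tilde v\cdot Mv^+$, and the Cauchy–Schwarz inequality applies. If $v_j^+=0$, then $\tilde v$ and $v^+$ lie on a fixed line and a fixed plane that meet only at $0$. This gives the factor $1-\varepsilon$.

(b) Take $\tilde v=(p_j^-/M_{jj})e_j$ and $J=p^--M\tilde v$. Then $J_j=0$, $(WJ)_i=0$ and $(WJ)_3=u^-$. So $J_3=u^-/S_i>0$ and $J_i=-J_3W_{i3}/W_{ii}$. Thus $J\cdot v^+\le0$, and (a) applies. ∎

**Proof of Lemma 3.** Fix $s\ge t_0$. By (6) and the hypothesis, the quantities $\sup E$, $\int|u|\,dt$ and $\sum|\Delta v|^2$ over $(s,T)$ are at most $CE(s)$. We show that
$$Q(s):=\int_s^T\sqrt E\,dt\le CE(s).\tag{21}$$
Almost everywhere on $\{z=0\}$ we have $\sqrt E\le C|u|$. By (7), each flight lasts at most $C\sqrt{E(s)}$ after $s$. This disposes of the flights cut by $s$ or $T$.

Consider any other flight, of foot $j$. Let $L$ be its duration, $y$ its landing speed, $U$ the value of $|u|$ just before landing, and $J=\int|u|\,dt$. Since $\int v_j\,dt=0$, we have $|\int p_j\,dt|\le CJ$. Since $\dot p_j=-w_j$, it follows that
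$$L^2\le C(J+Ly+LU).$$
By Lemma 1(c), integrating $|u|$ over the last fraction $\eta$ of the flight gives $LU\le J/\eta+C\eta L^2$. For small fixed $\eta$ we obtain $L^2\le C(J+y^2)$.

Consequently $\int|p_j|\,dt$, $\int|v_j|\,dt$ and $\max z_j$ are all at most $C(J+y^2)$, and so is $\int\sqrt E\,dt$. At the landing $y\le C|\Delta v|$. Summing over flights proves (21).

Now $Q'=-\sqrt E\le-\sqrt{Q/C}$ almost everywhere. So $Q$ vanishes after time $t_0+C\sqrt{E(t_0)}$, and $E$ vanishes too by right-continuity. On $[0,t_0]$ the required bounds hold because the acceleration is constant and $t_0\le C\sqrt{E(0)}$. ∎

**Proof of Lemma 4.** If $u(s)>0$, then $u(s^-)\le0$, and $z(s)=0$ by Lemma 1(c). All components of $v(s^-)$ are nonpositive, and all those of $v(s)$ are nonnegative. So $|\Delta v|\ge\varepsilon|v(s^-)|$, and (6) gives type I.

If $u(s)=0$, then $E(s)>0$ by (H2). So some foot $j$ is in flight just after $s$, and $\dot u>0$. By (H1), $\dot v_j<0$, and the excursion lasts at least until this foot lands. The parabolic motion gives $y\ge|v_j(s)|$ and $r-s\le Cy$, so $E(r^-)\le Cy^2$. The landing dissipates at least $\varepsilon y^2$. This is type II.

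Now assume (H3). By (H2), on any subinterval $(s',t')$ of an excursion both $E$ and $\int u\,dt$ are at most $CE(s')$. Add to each excursion its left endpoint if $u(s)>0$, and its right endpoint if $u(t^-)>0$. The resulting intervals are disjoint, and $dE\le0$ outside them.

Fix $s_0\ge t_0$. The excursion in progress at $s_0$, if any, ends with energy at most $CE(s_0)$. By (H3), the later complete excursions satisfy $\varepsilon\sum E_{\rm in}\le CE(s_0)$. A final incomplete excursion also starts with energy at most $CE(s_0)$. Hence $\int_{s_0}^Tu_+\,dt\le CE(s_0)$, and Lemma 3 applies. ∎

**Proof of Lemma 5(a).** Let $x\ge0$ with $0<X=x_1+x_2\le F$, and let $a=W(g+x_1f_1+x_2f_2)$. By (8), the numbers
$$y_i=x_i(w_i-\kappa_iF)+x_jw_i$$
are nonnegative and not both zero. With $y=(y_1,y_2,0)$, one checks that
$$F(g+x_1f_1+x_2f_2)-(F-X)g=-y .$$
Apply $W$ and take the scalar product with $y$:
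$$\sum_iy_i\big(Fa_i+(F-X)b_i\big)=-y\cdot Wy<0 .$$
Thus $a_1<0$ or $a_2<0$.

It follows that a forward flight with $X\le F$ has $\dot v_j<0$. If $X>F$, then $0<|\dot v|^2=-w_j\dot v_j+(F-X)\dot u$, so $\dot v_j<0$ or $\dot u<0$. This proves (H1).

It also follows that $X>F$ on the closed set $\{x\ge0:Ax=b\}$. If this set is nonempty, $X$ attains a minimum on it. Hence $X\ge F+\delta$ there. ∎

**Proof of Lemma 5(b).** By (a), on an interval of two-contact forward slip we have $M_{33}\,du\le-\delta\,dt$. Such an interval therefore lasts at most $C\sqrt E$.

Let $\mathrm L_j$ be the condition that $A_{ii}>0$ and $A_{ji}>0$. *If a flight of foot $j$ begins after $t_0$ with $u>0$, then $\mathrm L_j$ holds.* Indeed, $A_{ii}>0$ by Lemma 1(a). The foot leaves either through an impulse along $f_i$, or with acceleration $-b_j+XA_{ji}>0$. Both require $A_{ji}>0$. Moreover,
$$W_{ii}A_{ji}-W_{12}A_{ii}=M_{j3}\det W,$$
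so $\mathrm L_j$ implies $M_{j3}>0$.

Below we prove (H2) separately in two cases. Given (H2), two kinds of type II excursion can be treated in advance.

If the first flight has $X>F$, then $E$ decreases in it, and
$$E(r)\le(1-\varepsilon)E(s).\tag{22}$$
If it has $X\le F$, then by (8)
$$\dot p_3=F-X\ge0,\qquad \dot p_j=-w_j<0,\qquad \dot p_i=\kappa_iX-w_i\le0 .\tag{23}$$
When $r=t$, we have $v_1^+,v_2^+\ge0\ge u^+$ and $v_j^+=0$. Lemma 2(a) with $\tilde v=v(s)$ then gives (H3). So only type I, and type II with $r<t$, remain.

***Case 1: $\mathrm L_1$ fails.*** Only foot 2 can take off inside an excursion. If its forward flights have $\dot v_2\ge0$, it does not land again during the excursion. If they have $\dot v_2<0$, its take-off requires an impact at contact 1 alone. By Lemma 1(b), this happens only when foot 1 lands. So an excursion meets at most two flights, separated by intervals of two-contact slip. This proves (H2).

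*Claim 1. If foot $j$ lands inside the excursion, with $\dot v_j<0$ before the landing and $v_1^+=v_2^+=0$, then $E_{\rm out}=0$.*

The impulse $x\ge0$ satisfies $(Ax)_j>0=(Ax)_i$.

- If $j=1$, then $A_{22}>0$, so $A_{12}\le0$. It follows that $x_1>0$, $A_{11}>0$ and $A_{21}\le0$. Thus $\mathrm L_2$ also fails.
- If $j=2$, then $A_{11}>0$. It follows that $x_2>0$ and $A_{12}\le0$.

In both cases no further flight begins, and $A_{12}\le0<A_{11}$. If $u(t^-)=0$, we are done.

Otherwise there is an impact at $t$ with $\Delta u<0$. Contact 1 cannot act alone, by Lemma 1(b), so $v_2^+=0$. If contact 2 acts alone, then $\tau_2<0$ by (4), and $\Delta v_1\le0$ by (5). So $v_1^+=0$ as well. Now $\tau_1+\tau_2=M_{33}\Delta u<0$, which excludes $u^+<0$. Hence $v^+=0$.

*Claim 2. If $r\in[s,t)$, $z(r)=0$ and $u(r)>0$, then $E_{\rm out}\le H_2(r)$.*

After $r$, the motion consists of two-contact slip and flight of foot 2. In two-contact slip, $H_2=M_{23}^2u^2/(2M_{22})$ does not increase. If a flight occurs, then $M_{23}>0$, so $H_2$ does not increase in it by (7). If the flight lands before $t$, Claim 1 applies. Otherwise $E_{\rm out}\le H_2(t^-)$. This holds with equality if $u(t^-)=0$, and by Lemma 2(b) if $u(t^-)>0$.

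Claim 2 gives (H3) for type I. With (22), it also gives (H3) for type II with $X>F$.

For type II with $X\le F$ and $r<t$, either Claim 1 applies, or $j=1$ and $v_2(r)>0$. In the latter case $M_{23}>0$ and contact 2 is inactive. By (23),
$$0<p_2(r)=p_2(r^-)\le p_2(s)=M_{12}v_1(s).$$
Since $M_{12}^2<M_{11}M_{22}$, we get $H_2(r)\le(1-\varepsilon)E(s)$. Claim 2 gives (H3).

***Case 2: $\mathrm L_1$ holds.*** From $\kappa_2W_{12}>W_{13}\ge0$ we get $W_{12}<0$ and $\kappa_2<0$. We know that $M_{13}>0$. The identities
$$W_{11}M_{13}+W_{12}M_{23}+W_{13}M_{33}=0,\qquad M_{12}M_{23}-M_{13}M_{22}=W_{13}\det M$$
then show that $M_{23}>0$ and $M_{12}>0$. So $p_1,p_2>0$ whenever $z=0$ and $u>0$.

Since $\kappa_2<0$, we have $dp_2\le-w_2\,dt$ throughout an excursion. Hence, in a subinterval $(s',t')$, the times with $z=0$ lie within $C\sqrt{E(s')}$ of $s'$. At most one flight follows them. This proves (H2).

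Next,
$$M_{22}p_1-M_{12}p_2=(M_{11}M_{22}-M_{12}^2)v_1-uW_{13}\det M ,$$
which is nonpositive when $v_1\le0\le u$. Let $r\in(s,t)$ with $z(r)=0$. Apply this inequality at $r$ if $v_1(r)=0$. If $v_1(r)>0$, then $p_1$ is continuous at $r$, and we apply it at $r^-$. Either way $p_1(r)\le M_{12}\,p_2(r^-)/M_{22}$, so
$$\max\{H_1(r),H_2(r)\}\le H_2(r^-).\tag{24}$$

*Claim 3. If $r\in[s,t)$, $z(r)=0$ and $u(r)>0$, then $E_{\rm out}\le B:=\max\{H_1(r),H_2(r)\}$.*

By (24) and the monotonicity of $p_2$, both $H_1$ and $H_2$ are at most $B$ at all later times in the excursion with $z=0$. If such times accumulate at $t$, then $v_1(t^-)=v_2(t^-)=0$. In that case $E_{\rm out}\le H_2(t^-)\le B$, by Lemma 2(b) if $u(t^-)>0$ and trivially otherwise.

If they do not, the excursion ends with a flight of some foot $j$, and $H_j(t^-)\le B$ by (7). Then $E_{\rm out}\le H_j(t^-)$, by equality or by Lemma 2(b), unless foot 1 lands at $t$ with $u^->0$ and $v_2^+>0$. In that exceptional case contact 1 acts alone. Since $\Delta u<0\le\Delta v_1$, (4) gives $\tau_1<0$, so $u^+=0$. Thus $E_{\rm out}=p_2(t)^2/(2M_{22})$ with $0<p_2(t)\le p_2(r)$. This proves the claim.

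Claim 3 gives (H3) for type I. For type II with $r<t$, Claim 3 and (24) give $E_{\rm out}\le H_2(r^-)$, where $p_2(r^-)>0$.

- If $j=1$, then $p_2(r^-)\le p_2(s)=M_{12}v_1(s)$.
- If $j=2$, then $p_2(r^-)\le M_{23}u(r^-)\le C(r-s)$, while $p_2(s)=p_2(r^-)+w_2(r-s)$. So $p_2(r^-)\le(1-\varepsilon)p_2(s)$.

In both cases $H_2(r^-)\le(1-\varepsilon)E(s)$, which proves (H3). ∎
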